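# Fixed hidden layers for ranking: Exact width and near-linear lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An extreme learning machine ranks items by a linear combination of hidden nodes that do not depend on the task. We study which rankings such a system can represent when the nodes are arbitrary and the output weights are unrestricted. The tasks are $x\mapsto F(Wx+b)$, where $x\in\mathbb R^d$ and $F$ is a fixed function of $k$ variables.

Suppose that $d>k$, that $F$ is continuous, and that its level sets have measure zero in some ball. We prove that a finite hidden layer has zero approximation error for ranking on the cube, for all these tasks, if and only if $F$ is a nondecreasing function of a polynomial. The least number of nodes is then exactly $\binom{d+r}{r}-1$, where $r$ is the least degree of such a polynomial.

If a measurable $F$ is not almost everywhere of this form, then ranking $N\le d^K$ Gaussian items requires at least order $N/\log^3N$ nodes, with high probability, for each fixed $K$ and large $N$. With fewer nodes, every nonnegative convex pairwise loss stays above a constant fraction of its value at zero on some task. Finally, in each fixed dimension $d\ge20$, certain rules with three grades require $N^{1-\Theta(1/d)}$ nodes, although $O(d^2)$ nodes suffice with two outputs.

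*Keywords:* Learning theory; Ranking; Extreme learning machine; Approximation error; Monotone rank

## 1. Introduction

The extreme learning machine (ELM) of Huang, Zhu, and Siew (2006) generates its hidden layer in advance and trains only the output weights. Chen, Peng, Zhou, Li, and Pan (2014) applied it to ranking with a pairwise least square loss. They bounded the sample error, and left open the approximation error and the choice of other ranking losses. Both questions concern what a fixed hidden layer can represent.

For regression, this is well understood. Random sigmoid nodes attain optimal Sobolev rates up to logarithms (Fu & Wang, 2026). In high dimension, random features behave like polynomials (Ghorbani, Mei, Misiakiewicz, & Montanari, 2021), and approximating one trained neuron can require exponentially many features (Kamath, Montasser, & Srebro, 2020; Yehudai & Shamir, 2019). These lower bounds do not transfer to ranking, because a score may be any increasing transform of the target. For example, $d$ linear nodes reproduce the order of every monotone neuron. This raises the question: which other targets become easy when only their order matters?

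Earlier lower bounds for order constraints come mainly from sign-rank (Bun, Mande, & Thaler, 2021; Forster, 2002; Razborov & Sherstov, 2010). Closest to our setting is the monotone rank, the least dimension that realizes a given family of orders. Lienkaemper (2023) bounds it below by the sign-ranks of the threshold and pairwise difference matrices, and obtains $\sqrt N-1$ for Hadamard orders of $N$ items. Weller, Boratko, Naim, and Lee (2025) study related limits of retrieval by embeddings.

In this paper we answer the question for targets $F(Wx+b)$, which include all networks with a trained first layer and a fixed remainder. Our lower bounds hold for every hidden layer, whether random, designed or pretrained, provided that the tasks share it. The main contributions are the following.

- For continuous $F$ satisfying a mild regularity condition, and $d>k$, we determine the exact number of nodes needed for zero approximation error (Theorem 1). It is finite only for monotone functions of polynomials, and random polynomial nodes attain it.
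- For every measurable $F$ that is not a monotone function of a polynomial, ranking $N\le d^K$ Gaussian items takes almost as many nodes as memorizing them (Theorem 2). Changing the convex loss does not help.
- For certain rules with three grades, a near-linear bound holds in each fixed large dimension (Theorem 3). The threshold and difference matrices can then have bounded sign-rank.

Section 2 introduces the setting and proves the exact formula. Section 3 treats finite item sets. Section 4 gives applications to small networks and graded ratings, and Section 5 concludes.

## 2. Ranking with a fixed hidden layer

A *hidden layer* consists of measurable functions $\phi_1,\dots,\phi_n$ on $\mathbb R^d$. Its hypothesis space is
$$\mathcal M_n=\Big\{\sum_{i=1}^n\beta_i\phi_i:\ \beta\in\mathbb R^n\Big\}.$$
ELM is the case $\phi_i=\phi(\alpha_i,\cdot)$ with random $\alpha_i$. A *rule* is a measurable function $F:\mathbb R^k\to\mathbb R$ that is not almost everywhere (a.e.) constant. Its *tasks* are
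$$f_{W,b}(x)=F(Wx+b),\qquad W\in\mathbb R^{k\times d},\quad b\in\mathbb R^k .$$

In this section, $x$ and $x'$ are independent and uniform on $\mathcal X=[-1,1]^d$. The approximation error for ranking is
$$\mathcal A(\mathcal M_n,f)=\inf_{g\in\mathcal M_n}\operatorname{Prob}\{f(x)>f(x'),\ g(x)\le g(x')\}.$$

**Definition 1.** A function $g$ *weakly ranks* $f$ on a set $B$ if $g$ is not a.e. constant on $B$ and
$$f(x)>f(x')\ \Longrightarrow\ g(x)\ge g(x')\qquad\text{for a.e. }(x,x')\in B^2.$$
The *ordinal degree* $r(F)$ is the least degree of a polynomial that weakly ranks $F$ on $\mathbb R^k$. It is $\infty$ if there is no such polynomial.

**Lemma 1.** *Let $f$ be continuous and nonconstant on an open convex set $B$.*

*(a) If a polynomial $q$ weakly ranks $f$ on $B$, then $f(x)>f(x')$ implies $q(x)>q(x')$ for all $x,x'\in B$.*

*(b) If a measurable $g$ weakly ranks $f$ on $B$, there is a nondecreasing real function $\psi$ on $(\inf_Bf,\sup_Bf)$ such that $g(x)=\psi(f(x))$ for a.e. $x\in B$ at which $f(x)$ is a continuity point of $\psi$.*

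**Proof.** (a) By continuity, $f(x)>f(x')$ always implies $q(x)\ge q(x')$. If equality held, $q$ would be constant on the nonempty open set where $f(x')<f<f(x)$.

(b) Let $\psi(s)$ be the essential supremum of $g$ on $B\cap\{f<s\}$. By Fubini's theorem, $g\ge\psi(s)$ a.e. on $B\cap\{f>s\}$. Both sets have positive measure, so $\psi(s)$ is finite. For a.e. $x$ we therefore have $\psi(s)\le g(x)\le\psi(s')$ for all rational $s<f(x)<s'$ in the interval. The claim follows. ∎

A polynomial $q$ that weakly ranks a rule $F$ is also weakly ranked by $F$, and its level sets are null. By part (b), $r(F)$ is thus the least degree of a polynomial $q$ such that $F=\psi\circ q$ a.e. for some nondecreasing $\psi$. If $F$ is continuous, part (a) gives such a representation everywhere.

We call $F$ *regular* if it is continuous and there is an open ball $\Omega\subset\mathbb R^k$ in which every level set of $F$ has measure zero. This holds for any continuous $F$ that is $C^1$ with nonzero gradient near one point. In particular, it holds for all nonconstant sigmoid and ReLU networks.

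The next lemma finds polynomials inside an arbitrary hidden layer. It uses the classical device of differentiating away ridge functions (Diaconis & Shahshahani, 1984).

**Lemma 2.** *Let $F$ be regular and $d>k$. Suppose that $\mathcal A(\mathcal M_n,f_{W,b})=0$ for a dense set of $(W,b)$. Then there are an open ball $B\subset\mathcal X$ and a space $U$ of polynomials, with $1\in U$ and $\dim U\le n+1$, that have the following property. Whenever $W$ is surjective and $WB+b$ meets $\Omega$, some element of $U$ weakly ranks $f_{W,b}$ on $B$.*

**Proof.** Let $V=\mathcal M_n+\mathbb R1$. For an open ball $B'\subset\mathcal X$, let $V(B')$ consist of the elements of $V$ that agree a.e. on $B'$ with a polynomial. Choose $B$ to maximize $\dim V(B)$, and let $U$ be the corresponding space of polynomials. Shrinking the ball can only enlarge this subspace, so
$$V(B')=V(B)\quad\text{for every ball }B'\subset B. \tag{1}$$

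Fix $(W,b)$ as in the statement and put $f=f_{W,b}$. From the dense set, choose $(W_j,b_j)\to(W,b)$ with $W_j$ surjective, together with vectors $v_j\in\ker W_j$ of which any $d$ are linearly independent. This can be done inductively. Each $v_j$ must avoid finitely many hyperplanes, and since $k<d$, an open dense set of matrices have kernels contained in none of them. Write $f_j=f_{W_j,b_j}$.

The function $f$ is nonconstant on $\{x\in B:Wx+b\in\Omega\}$. Hence this set contains the closure of a ball $B'$, on which $\inf_Bf<f<\sup_Bf$. After discarding finitely many indices, the same is true with $(W_j,b_j)$ and $f_j$ in place of $(W,b)$ and $f$.

Each $f_j$ is weakly ranked on $B$ by some $g_j\in V$. To see this, take scores whose misranking probabilities tend to zero. Project them onto a complement, in $V$, of the functions that are a.e. constant on $B$. The projections are eventually nonzero, because ties count as errors. After normalization a subsequence converges in $V$, and hence pointwise. By Fatou's lemma, its limit weakly ranks $f_j$.

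The level sets of $f_j$ in $B'$ are null. By Lemma 1(b), $g_j$ agrees a.e. on $B'$ with a bounded function of $W_jx$. Therefore, in the sense of distributions,
$$\partial_{v_j}g_j=0\quad\text{on }B'.$$

The spaces $\operatorname{span}\{g_j:j\ge m\}$ decrease with $m$, so they eventually equal a fixed space $T$. We can thus find disjoint finite index sets $I_1,\dots,I_d$ such that $\{g_j:j\in I_s\}$ spans $T$ for each $s$. Every $g\in T$ then satisfies
$$\Big(\prod_{j\in I_s}\partial_{v_j}\Big)g=0\quad\text{on }B',\qquad s=1,\dots,d.$$
A common complex zero of the $d$ polynomials $\prod_{j\in I_s}\langle v_j,\xi\rangle$ is annihilated by $d$ independent linear forms, so it is $0$. By the Nullstellensatz, the ideal they generate contains all monomials of some degree. All derivatives of $g$ of that order therefore vanish on $B'$, and $g\in V(B')$.

By (1), $T\subset V(B)$. Hence, for large $j$, some $q_j\in U$ weakly ranks $f_j$ on the whole of $B$. Subtract $q_j(0)$, normalize, and take a convergent subsequence. By Lemma 1(a), the limit weakly ranks $f$ on $B$. ∎

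We can now determine the required width.

**Theorem 1.** *Let $F$ be regular, let $d>k$, and put $r=r(F)$. The least $n$ for which some hidden layer satisfies $\mathcal A(\mathcal M_n,f_{W,b})=0$ for all $(W,b)$ is*
$$\binom{d+r}{r}-1\quad\text{if }r<\infty,$$
*and no finite $n$ suffices if $r=\infty$. The lower bounds remain true if zero error is required only for a dense set of $(W,b)$.*

*If $r<\infty$, the minimum is attained almost surely by the ELM nodes $(\langle a_i,x\rangle+b_i)^r$, with parameters drawn independently from any density.*

**Proof.** *Upper bound.* Let $p$ be a polynomial of degree $r$ that weakly ranks $F$. By Lemma 1(a), $p(Wx+b)$ makes no error on $f_{W,b}$. The functions $(\langle a,x\rangle+b)^r$ span all polynomials of degree at most $r$. The determinant of $\binom{d+r}{r}-1$ of them, taken modulo constants, is therefore a nonzero polynomial in their parameters. It is nonzero almost surely, and constants do not affect rankings.

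*Finiteness of $r$.* Suppose that $\mathcal M_n$ has zero error on a dense set, and take $B,U$ from Lemma 2. Let $D$ be the largest degree in $U$. Translating $F$, we may assume $0\in\Omega$.

Fix $x_0\in B$ and a surjective $W$. For each $\varepsilon>0$, some $p_\varepsilon\in U$ weakly ranks $F(W(x-x_0)/\varepsilon)$ on $B$. Put
$$q_\varepsilon(x)=\lambda_\varepsilon\big(p_\varepsilon(x_0+\varepsilon x)-p_\varepsilon(x_0)\big),$$
where $\lambda_\varepsilon>0$ gives the coefficient vector unit length. Along a sequence $\varepsilon\to0$, these converge to a polynomial $q_W$ that weakly ranks $F(Wx)$ on $\mathbb R^d$. Compose $q_W$ with a right inverse of $W$. By Lemma 1(a), the result weakly ranks $F$. Thus
$$r\le\deg q_W\le D<\infty. \tag{2}$$

*The exact lower bound.* Suppose that $n+1<\binom{d+r}{r}$. Consider the equations $\sum_{|\gamma|\le r}a_\gamma\partial^\gamma u=0$, with $u$ running through a basis of $U$. Over the field of rational functions, they have more unknowns $a_\gamma$ than equations. Hence a nonzero differential operator with polynomial coefficients, of some order $j\le r$, annihilates $U$.

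Choose $x_0\in B$ such that $\Lambda(\xi)=\sum_{|\gamma|=j}a_\gamma(x_0)\xi^\gamma$ is not the zero polynomial. Since $1\in U$,
$$\sum_{|\gamma|\le j}\varepsilon^{j-|\gamma|}a_\gamma(x_0+\varepsilon x)\,\partial^\gamma q_\varepsilon(x)=0 .$$
Taking the limit gives $\Lambda(\partial)q_W=0$. Let $m=\deg q_W$, and let $Q_W$ be the leading homogeneous part of $q_W$. Then
$$\Lambda(\partial)Q_W=0. \tag{3}$$

Next we identify $Q_W$. Let $p$ be as in the upper bound, let $h$ be its leading homogeneous part, and put $P(x)=p(Wx)$. If $P(x)>P(x')$ and $q_W(x)<q_W(x')$, then $F(Wx)=F(Wx')$ by Lemma 1(a).

Suppose that $\nabla P$ and $\nabla q_W$ were independent at a point $x$ with $Wx\in\Omega$. Then these inequalities would hold for an open set of $x'$ near $x$, contradicting regularity. So the gradients are dependent on an open set, and hence everywhere.

Taking leading parts, and writing $H(x)=h(Wx)$, we obtain
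$$\partial_iQ_W\,\partial_lH=\partial_lQ_W\,\partial_iH\qquad\text{for all }i,l.$$
Multiply by $x_l$ and sum over $l$. Euler's identity gives $rH\nabla Q_W=mQ_W\nabla H$. Consequently
$$Q_W(x)^r=c_W\,h(Wx)^m\quad\text{for a constant }c_W. \tag{4}$$

Choose $v\in\mathbb R^k$ and $w\in\mathbb R^d\setminus\{0\}$ with $h(v)\ne0$ and $\Lambda(w)\ne0$. Let $W$ tend to $vw^T$ through surjective matrices. By (2), we may pass to a subsequence on which $m$ is constant and the normalized $Q_W$ converge. By (4), the limit is a nonzero multiple of $\langle w,x\rangle^m$. By (3), it is annihilated by $\Lambda(\partial)$. But $j\le r\le m$, so
$$\Lambda(\partial)\langle w,x\rangle^m=\frac{m!}{(m-j)!}\,\Lambda(w)\,\langle w,x\rangle^{m-j}\ne0 .$$
This contradiction proves the theorem. ∎

## 3. Approximation analysis on finite item sets

On $N$ items, $N$ indicator nodes represent every ranking. We now show that this cannot be much improved in high dimension when $r(F)=\infty$.

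Let $x_1,\dots,x_N$ be independent standard Gaussian vectors in $\mathbb R^d$. For a task $f$, put $y_i=f(x_i)$ and $\Pi=\{(i,j):y_i>y_j\}$. Write $g_i=g(x_i)$. For a convex loss $\ell:\mathbb R\to[0,\infty)$, define
$$\mathcal L_\ell(g)=\frac1{|\Pi|}\sum_{(i,j)\in\Pi}\ell(g_i-g_j).$$
A constant score has risk $\ell(0)$. If $g$ ranks every pair in $\Pi$ correctly, a positive multiple of $g$ has zero hinge risk.

Our lower bounds rest on one observation. Suppose that weights $\nu_{ij}\in[0,\bar\nu]$ on $\Pi$ satisfy $\sum\nu_{ij}(g_i-g_j)=0$. Then Jensen's inequality gives
$$\sum_{(i,j):\,\nu_{ij}>0}\ell(g_i-g_j)\ \ge\ \frac{\sum\nu_{ij}}{\bar\nu}\,\ell(0). \tag{5}$$
We construct weights that work for all $g\in\mathcal M_n$ at once.

The first tool limits the influence of single items. It is the coherence-reducing reweighting of Cohen et al. (2015), and we include a proof.

**Lemma 3.** *Let $V\subset\mathbb R^N$ have dimension $n\ge1$, let $0<\delta<1$, and put $\alpha=n/(\delta N)$. There are $a\in[0,1]^N$ and an orthogonal projection $P$ such that:*

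- *$a_i=1$ for all but at most $\delta N$ indices;*
- *$P_{ii}\le\alpha$ for every $i$;*
- *$P$ fixes the vector $(a_ig_i)_{i\le N}$ for every $g\in V$.*

**Proof.** Let $b_1,\dots,b_N\in\mathbb R^n$ be the rows of a basis matrix of $V$. Assume first that any $n$ rows are independent. On $(-\infty,0]^N$, consider
$$\Phi(s)=\log\det\Big(\sum_ie^{s_i}b_ib_i^T\Big)-\alpha\sum_is_i .$$
By the Cauchy–Binet formula, the determinant is at least a positive constant times $\exp(\frac nN\sum_i s_i)$. Since $\alpha>n/N$, the function $\Phi$ attains its minimum.

At a minimizer, put $a_i=e^{s_i/2}$ and let $P$ project onto $\{(a_ig_i)_i:g\in V\}$. Then $\partial_i\Phi=P_{ii}-\alpha$. Hence $P_{ii}\le\alpha$, with equality whenever $a_i<1$. As $\operatorname{tr}P=n$, equality occurs at most $n/\alpha=\delta N$ times.

For general $V$, perturb the basis matrix and take a convergent subsequence of $(a,P)$. All three conclusions pass to the limit. ∎

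The second tool is a one-sided restricted isometry estimate. Its proof by random sparsification follows ideas of Rudelson and Vershynin (2008) and Haviv and Regev (2017). Below, $c$ and $C$ denote positive absolute constants unless stated otherwise.

**Lemma 4.** *Let $N\ge2$, and let $\psi_u$, $u\in\mathcal U$, be $N^3$ measurable functions with $|\psi_u|\le1$ and $|E\psi_u(x)\psi_v(x)|\le1/N$ for $u\ne v$, where $x$ is standard Gaussian. With probability at least $1-1/N$, every average $H$ of $N$ of these functions, with distinct indices, satisfies*
$$\sum_{i=1}^NH(x_i)^2\le C\log^3N .$$

**Proof.** Every such $H$ has $EH^2\le2/N$. For each $\lambda\in\{1,\frac12,\frac14,\dots\}$ with $\lambda\ge N^{-1/2}$, put $m=\lceil32\lambda^{-2}\log(8N)\rceil$. Call an average $G$ of $m$ of the functions, with repetitions allowed, *light* if
$$\operatorname{Prob}\{|G(x)|\ge3\lambda/4\}\le\frac9{\lambda^2N}.$$
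For light $G$, the number $Q$ of items with $|G(x_i)|\ge3\lambda/4$ satisfies $Ee^Q\le e^{16/\lambda^2}$. There are at most $N^{3m}$ choices of $G$ and at most $N$ values of $\lambda$. By Markov's inequality and a union bound, with probability at least $1-1/N$,
$$Q\le16\lambda^{-2}+(3m+2)\log N\le C\lambda^{-2}\log^2N \tag{6}$$
for all $\lambda$ and all light $G$.

Fix items for which (6) holds, and fix $H$ and $\lambda$. Form $G$ by sampling $m$ of the terms of $H$ with replacement. At any given point, Hoeffding's inequality bounds the probability of $|G-H|>\lambda/4$ by $1/(4N)$. Hence some outcome $G$ satisfies $|G-H|\le\lambda/4$ both at all $N$ items and outside a set of Gaussian measure $1/N$.

This $G$ is light, because
$$\operatorname{Prob}\{|G|\ge3\lambda/4\}\le\operatorname{Prob}\{|H|\ge\lambda/2\}+\frac1N\le\frac9{\lambda^2N}.$$
By (6), at most $C\lambda^{-2}\log^2N$ items have $|H(x_i)|\ge\lambda$. Each of the $O(\log N)$ dyadic ranges thus contributes $O(\log^2N)$ to the sum. The items below the smallest $\lambda$ contribute at most $4$. ∎

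Together, the two lemmas turn nearly orthogonal functions into exact linear relations for every hidden layer.

**Proposition 1.** *Let $N\ge2$, and let $\Psi_u$, $u\in\mathcal U$, be $N^3$ measurable functions with $|\Psi_u|\le M$ and $|E\Psi_u\Psi_v|\le M^2/N$ for $u\ne v$. With probability at least $1-1/N$, the following holds for all $\delta,\eta\in(0,1)$ and every hidden layer with*
$$n+1\le\frac{c\,\delta\eta^2N}{M^2\log^3N}.$$
*There is $a\in[0,1]^N$, with $a_i=1$ for all but at most $\delta N$ indices, such that for all but at most $2N^2$ indices $u$ there is a vector*
$$z_i=a_i\big(\Psi_u(x_i)+e_i\big),\qquad|e_i|\le\eta,$$
*satisfying $\sum_iz_i=0$ and $\sum_iz_ig_i=0$ for every $g\in\mathcal M_n$.*

**Proof.** Let $V$ be the restriction of $\mathcal M_n+\mathbb R1$ to the items, and take $a,P,\alpha$ from Lemma 3. Regard $\Psi_u$ as a vector in $\mathbb R^N$ and put $e=-P\Psi_u$. The vector $(I-P)\Psi_u$ is orthogonal to $(a_ig_i)_i$ for all $g\in V$. This gives the two linear relations.

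It remains to bound $e$. Each row of $P$ has length $\sqrt{P_{ii}}\le\sqrt\alpha$. By Lemma 4, an average of $N$ of the vectors $\Psi_u$ has length at most $CM\log^{3/2}N$. Its inner product with a row of $P$ is therefore at most $\eta$ in absolute value, if $c$ is small enough.

For each $i$, it follows that fewer than $N$ indices $u$ have $e_i>\eta$, and fewer than $N$ have $e_i<-\eta$. Summing over $i$ proves the claim. ∎

We next construct the functions $\Psi_u$ from the rule. They play the role of the smooth dual polynomials of Razborov and Sherstov (2010).

**Lemma 5.** *Let $r(F)>m\ge1$, and give $\mathbb R^k$ the standard Gaussian measure. There are thresholds $s_1,\dots,s_J$ and bounded functions $\Psi^1,\dots,\Psi^J$ of mean zero such that*
$$\Psi^j\ge1\ \text{ on }\{F>s_j\},\qquad\Psi^j\le-1\ \text{ on }\{F\le s_j\},$$
*and $\Psi=\sum_j\Psi^j$ is orthogonal to all polynomials of degree at most $m$.*

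**Proof.** Consider the unit sphere in the space of polynomials of degree at most $m$ without constant term. No $q$ on this sphere weakly ranks $F$. Hence there is a rational $s$ for which
$$\{(t,t'):F(t)>s\ge F(t'),\ q(t)<q(t')\}$$
has positive measure. For fixed $s$, this is an open condition on $q$, by Fatou's lemma. By compactness, finitely many thresholds $s_1,\dots,s_J$ serve for all $q$. Let $\tau_j$ equal $1$ on $\{F>s_j\}$ and $-1$ elsewhere. Both signs occur with positive probability.

Let $\mathcal Q$ be the space of tuples $(q,c_1,\dots,c_J)$, where $q$ has degree at most $m$ and no constant term. By the choice of thresholds, only the zero tuple satisfies $\tau_j(q-c_j)\ge0$ a.e. for every $j$. Consider the functionals
$$(q,c)\longmapsto\sum_jE\big[\tau_j\rho_j(q-c_j)\big],\qquad\rho_j\ge0\text{ bounded}.$$
They form a convex cone in $\mathcal Q^*$ that lies in no closed halfspace. This cone is therefore all of $\mathcal Q^*$.

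Choose $\rho_1,\dots,\rho_J$ to represent the negative of the functional with all weights equal to $1$. Then $\Psi^j=\tau_j(1+\rho_j)$ has the required properties. ∎

We are ready for the general lower bound.

**Theorem 2.** *Let $K\ge1$ be an integer and let $F$ be a rule with $r(F)>3K$. There are $c_0>0$ and $N_0$, depending only on $F$ and $K$, such that the following holds for $N\ge N_0$ and $d\ge N^{1/K}$.*

*There is a family of $N^3$ tasks $F(W_ux)$, where each $W_u$ has orthonormal rows, with this property. With probability at least $1-2/N$ over the items, every hidden layer with*
$$n\le c_0N/\log^3N$$
*satisfies, on all but at most $2N^2$ of these tasks,*
$$\inf_{g\in\mathcal M_n}\mathcal L_\ell(g)\ge c_0\,\ell(0)\qquad\text{for every convex }\ell\ge0 .$$
*In particular, no score in $\mathcal M_n$ ranks the items correctly on any of those tasks.*

**Proof.** Apply Lemma 5 with $m=3K$, and let $M\ge1$ bound $\sum_j|\Psi^j|$.

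*The tasks.* Draw $N^3$ independent uniform matrices with $k$ orthonormal rows. For $u\ne v$, each entry of $W_uW_v^T$ exceeds $t$ in absolute value with probability at most $2e^{-dt^2/2}$. Take $t=d^{-1/3}/k$. Since $N\le d^K$ and $N$ is large, some outcome satisfies $\|W_uW_v^T\|\le d^{-1/3}$ for all $u\ne v$. Fix this outcome and put $\Psi_u(x)=\Psi(W_ux)$.

Expand in Hermite polynomials, using the singular vectors of $W_uW_v^T$ as coordinates. All terms of degree at most $3K$ vanish, so
$$|E\Psi_u\Psi_v|\le\|W_uW_v^T\|^{3K+1}E\Psi^2\le M^2/N .$$

*The linear relation.* Apply Proposition 1 with $\delta=\eta=1/(16JM)$. By Hoeffding's inequality, with probability at least $1-1/N$ we also have
$$\Big|\sum_i\Psi^j(W_ux_i)\Big|\le\eta N\qquad\text{for all }u,j.$$
Fix a nonexceptional $u$ and its vector $z$. Write $\Psi^j_i=\Psi^j(W_ux_i)$ and $m_j=\sum_ia_i\Psi^j_i/\sum_ia_i$. Then $|m_j|\le3M\eta$. Define
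$$z^j_i=a_i(\Psi^j_i-m_j)\quad(j\ge2),\qquad z^1_i=a_i\Big(\Psi^1_i+e_i+\sum_{j\ge2}m_j\Big).$$
We have $z=\sum_jz^j$, and each $z^j$ has sum zero.

The terms added to $\Psi^j_i$ are at most $1/4$ in absolute value. Thus $z^j_i\ge0$ when $y_i>s_j$, and $z^j_i\le0$ otherwise. Moreover, $a_i/2\le|z^j_i|\le2M$. It follows that $Z_j=\frac12\sum_i|z^j_i|\ge N/8$.

*The pair weights.* On $\Pi$, put
$$\nu_{ii'}=\sum_{j:\ y_i>s_j\ge y_{i'}}\frac{|z^j_i|\,|z^j_{i'}|}{Z_j}.$$
For every $g\in\mathcal M_n$,
$$\sum\nu_{ii'}(g_i-g_{i'})=\sum_j\sum_iz^j_ig_i=0 .$$
Also $\nu_{ii'}\le32JM^2/N$ and $\sum\nu_{ii'}=\sum_jZ_j\ge N/8$. Inequality (5) and $|\Pi|\le N^2$ give $\mathcal L_\ell(g)\ge\ell(0)/(256JM^2)$. ∎

Theorem 2 yields a dichotomy. If $r(F)=r<\infty$, then $\binom{d+r}{r}-1$ nodes rank any one of these tasks almost surely, however many items there are. If $r(F)=\infty$, the theorem applies for every $K$, and the trivial bound $N$ is optimal up to $\log^3N$. For comparison, the spectral inequality of Forster (2002) never gives more than $\sqrt N$ on $N$ items.

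The hidden layer in Theorem 2 may depend on the items and on the whole family of tasks. If it is random, as in ELM, averaging shows that some task is hard with probability at least $1-2/N$ over the nodes.

## 4. Applications

### 4.1. Networks with two hidden neurons

Let $\sigma(t)=1/(1+e^{-t})$. One neuron $\sigma(t)$ or $\max(t,0)$ has ordinal degree $1$. For $d\ge2$, Theorem 1 gives width exactly $d$. In contrast, both
$$\sigma(t_1)+\sigma(t_2)\qquad\text{and}\qquad\max(t_1,0)+\max(t_2,0)$$
have infinite ordinal degree.

To see this, suppose that a polynomial $q$ weakly ranks one of them. Every point of a positive level set is a limit of points with larger values. By Lemma 1(a), $q$ is constant on each such level set.

For the ReLU sum, $q$ is then constant on the half-lines $\{t_1=s,\ t_2\le0\}$, $s>0$. So it does not depend on $t_2$. By symmetry it does not depend on $t_1$ either, a contradiction.

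For the sigmoid sum, $q$ equals a constant $c$ on the curve $\sigma(t_1)+\sigma(t_2)=1/2$. Write $q-c=t_2^j\big(u(t_1)+t_2v(t_1,t_2)\big)$ with polynomials $u\ne0$ and $v$. As $t_1\to-\infty$ along the curve, $t_2$ is nonzero and exponentially small. Hence $u(t_1)=-t_2v(t_1,t_2)\to0$, which is impossible.

Thus, for $d\ge3$, no finite hidden layer has zero approximation error for all networks with two trained neurons of either type. On $N\le d^K$ Gaussian items, they require at least order $N/\log^3N$ fixed nodes.

### 4.2. Ratings with three grades in fixed dimension

In recommendation, a user may like a few items, dislike a few, and be indifferent to the rest. Let $A_+,A_-\subset[-1,1]$ be disjoint measurable sets with the same measure $\mu>0$, and put
$$F=\mathbf 1_{A_+}-\mathbf 1_{A_-}. \tag{7}$$
We also consider the least square ranking risk of Chen et al. (2014), for the uniform distribution on the items:
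$$\mathcal E(g)=\frac1{N^2}\sum_{i,j}\big(y_i-y_j-(g_i-g_j)\big)^2 .$$

For these rules the dimension need not grow, and almost the entire risk remains. The Fourier step below is related to the small discrepancy of low-dimensional halfspaces (Hatami, Hosseini, & Lovett, 2022).

**Theorem 3.** *Let $F$ be given by (7), and let $d\ge20$, $N\ge2$ and $0<\varepsilon<1$. There is a family of $N^3$ tasks $F(\langle w_u,x\rangle)$ with this property. With probability at least $1-2/N$ over the items, every hidden layer with*
$$n+1\le c\,\mu^3\varepsilon^6\,\frac{N^{1-18/(d-1)}}{\log^6N} \tag{8}$$
*satisfies, on all but at most $2N^2$ of these tasks,*
$$\mathcal L_\ell(g)\ge(1-\varepsilon)\,\ell(0)\qquad\text{and}\qquad\mathcal E(g)\ge(1-\varepsilon)\,\mathcal E(0)$$
*for every $g\in\mathcal M_n$ and every convex $\ell\ge0$. The constant $c>0$ is absolute.*

**Proof.** Let $\eta$ be a small absolute multiple of $\varepsilon$, and put
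$$\theta=N^{-3/(d-1)},\qquad S=\frac{2\log N}{\eta\theta^2},\qquad\omega=\sqrt{\eta/S},\qquad p=\frac{\mu}{S\sqrt{2\pi}}\le\eta .$$

*The tasks.* The unit vectors whose angle with a fixed line has sine less than $\theta$ occupy a fraction at most $\theta^{d-1}=N^{-3}$ of the sphere. This follows by rescaling the integral for the $\mathrm{Beta}(\frac{d-1}2,\frac12)$ law of the squared sine. We can therefore greedily choose $N^3$ vectors $w_u$ of length $S$ whose pairwise angles have sine at least $\theta$.

*Removing low frequencies.* Since $\int F=0$, the Fourier transform satisfies $|\widehat F(\xi)|\le2\mu|\xi|$. Define
$$\chi(t)=\frac1{2\pi}\int_{-\omega}^{\omega}\widehat F(\xi)e^{\mathrm i\xi t}\,d\xi,\qquad\Psi=F-\chi .$$
Then $|\chi|\le\mu\omega^2/\pi\le\eta p$, and so $|\Psi|\le2$. If $t$ is Gaussian with any mean and with standard deviation $s\ge1$, Fourier inversion gives
$$|E\Psi(t)|\le\frac1{2\pi}\int_{|\xi|>\omega}2\mu|\xi|\,e^{-s^2\xi^2/2}\,d\xi\le e^{-s^2\omega^2/2}.$$

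Put $\Psi_u(x)=\Psi(\langle w_u,x\rangle)$. For $u\ne v$, the conditional law of $\langle w_v,x\rangle$ given $\langle w_u,x\rangle$ is Gaussian with $s\ge S\theta\ge1$. Since $(S\theta\omega)^2=2\log N$, we obtain $|E\Psi_u\Psi_v|\le2/N$.

*The linear relation.* Apply Proposition 1 with $M=2$, and with both of its small parameters equal to $\eta p$. It requires $n+1\le c\,\eta^3p^3N/\log^3N$, which follows from (8).

For a given task, let $I_+,I_0,I_-$ be the sets of items with grades $1,0,-1$. An item belongs to each of $I_\pm$ with probability between $(1-\eta)p$ and $p$. We may assume that (8) is not vacuous, and then $\eta^2pN\ge C\log N$. By Chernoff's inequality, with probability at least $1-1/N$, all tasks have
$$|I_\pm|=(1+O(\eta))\,pN .$$

For a nonexceptional task, we obtain $z_i=a_i(y_i+e_i')$ with $|e_i'|\le2\eta p$. At most $\eta pN$ of the $a_i$ differ from $1$. Hence
$$Z_\pm:=\sum_{i\in I_\pm}|z_i|=(1+O(\eta))\,pN,\qquad|I_0|\,|z_j|\le2\eta pN\quad(j\in I_0).$$

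*The pair weights.* For $i\in I_+$, $j\in I_0$ and $l\in I_-$, define
$$\nu_{ij}=z_i,\qquad\nu_{jl}=|z_l|\,\frac{Z_++|I_0|z_j}{Z_-}.$$
These weights lie in $[0,1+O(\eta)]$. Since $z$ has sum zero, $Z_++\sum_{j\in I_0}z_j=Z_-$. Comparing the coefficients of each $g_i$ now gives
$$\sum_{(i,j)}\nu_{ij}(g_i-g_j)=|I_0|\sum_iz_ig_i=0\qquad(g\in\mathcal M_n).$$

The total weight is $|I_0|(Z_++Z_-)$. On the other hand,
$$|\Pi|=|I_0|(|I_+|+|I_-|)+|I_+||I_-|=(1+O(\eta))\,|I_0|(Z_++Z_-).$$
Inequality (5) proves the bound on $\mathcal L_\ell$.

All weighted pairs have grade difference $1$. Applying (5) with $\ell(t)=(1-t)^2$ therefore bounds $\mathcal E(g)$ from below. Comparison with
$$\mathcal E(0)=2N^{-2}\big(|I_0|(|I_+|+|I_-|)+4|I_+||I_-|\big)$$
completes the proof. ∎

The labels are noiseless, so the optimal least square risk is zero. On these tasks, the approximation term in the bound of Chen et al. (2014) is thus at least $(1-\varepsilon)\mathcal E(0)$, for every value of the regularization parameter.

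Theorem 3 also applies to the network $\sigma(2t)-\sigma(t)$. This function is odd, is positive for $t>0$, and vanishes at infinity. Thresholding it at two small opposite levels gives a rule of the form (7), after rescaling $t$. A score that ranks the network correctly also ranks these three grades correctly.

### 4.3. Upper bounds

The exponent $1-O(1/d)$ in Theorem 3 has the right form. The proof uses paths with few crossings, as in the sign-rank bounds of Alon, Moran, and Yehudayoff (2016).

**Proposition 2.** *Let $A_\pm$ be finite unions of intervals, and fix $d\ge2$. For any $N\ge2$ items in $\mathbb R^d$, some hidden layer with $O(N^{1-1/d}\log^3N)$ nodes ranks all tasks of the rule (7) correctly. The constant depends on $d$ and the number of intervals.*

**Proof.** Chazelle and Welzl (1989) show that the items can be ordered so that every halfspace separates $O(s)$ consecutive pairs, where $s=N^{1-1/d}$. In this order, each grade vector is constant on $O(s)$ intervals of indices. These split into $O(s\log N)$ disjoint dyadic intervals.

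Let $v_i$ indicate the dyadic intervals containing $i$. Then $y_i=\langle\beta,v_i\rangle$, with $\|\beta\|^2=O(s\log N)$ and $\|v_i\|^2=O(\log N)$. There are only $N^{O(1)}$ distinct grade vectors. By the Johnson–Lindenstrauss lemma, a random projection to dimension $O(s\log^3N)$ preserves all these inner products within $1/3$, with positive probability. Use the coordinates of the projected $v_i$ as the nodes. ∎

A small change of architecture removes the difficulty. Take $A_+=(0,1)$ and $A_-=(-1,0)$, and write $t=\langle w,x\rangle$. Then
$$F(t)=\mathbf 1\{t(1-t)>0\}-\mathbf 1\{t(1+t)<0\}.$$
Hence an ELM with $\binom{d+2}{2}$ random quadratic nodes and *two* thresholded outputs recovers every grade.

Pair features also suffice. For $t,t'\ne0$, the comparator $tt'(t'-t)$ has the sign of $1/t-1/t'$, and so orders different grades correctly. It is linear in the $d^3$ features $x_ax'_b(x'_c-x_c)$, where the subscripts denote coordinates.

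In particular, consider the $N\times N^3$ matrix with entries $1/\langle w_u,x_i\rangle$ from Theorem 3. Its threshold and difference matrices have sign-rank $O(d^3)$, whereas its monotone rank is at least $N^{1-18/(d-1)-o(1)}$. So both sign-rank bounds of Lienkaemper (2023) can stay bounded while the monotone rank is nearly linear in the number of items.

## 5. Conclusion

For regular rules and $d>k$, the only exact saving that ranking offers a finite fixed hidden layer is the removal of a monotone link from a polynomial. In that case, random polynomial nodes are optimal among all hidden layers. For rules that are not of this form, the required width on polynomially many Gaussian items is nearly the number of items, whichever convex pairwise loss is used.

Some questions remain. Theorem 1 does not quantify the positive error and does not cover $d\le k$. Theorems 2 and 3 exclude perfect ranking and bound convex risks, but they do not show that a constant fraction of pairs must be misranked. The constant in the exponent of Theorem 3 is also undetermined.
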